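\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Supp}{Supp}
\newcommand{\R}{\mathbb{R}}

\title{Coordinate Descent for Best Subset Selection:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinate descent is a standard tool for $L_0$-regularized least squares. Hazimeh and Mazumder proved that, when occasional spacer steps are added, its support changes only finitely often and its iterates converge to a coordinate-wise minimum. We give a self-contained proof of their theorem that takes about a page. The main step is that an affine function with a stationary point is constant. This shows that a coefficient removed infinitely often would eventually be removed at an exact tie, which the algorithm forbids. Two short supplements show that the assumptions on the design matrix and the initialization can be dropped, and that the spacer steps cannot.
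\end{abstract}

\section{Introduction}
Sparse linear models are widely used when the number of features is large. Given a response $y\in\R^n$ and a model matrix $X\in\R^{n\times p}$ whose columns have unit Euclidean norm, a direct way to fit one is to solve
\begin{equation}\label{problem}
\min_{\beta\in\R^p}\ F(\beta):=f(\beta)+\lambda_0\|\beta\|_0,
\qquad
f(\beta):=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,
\end{equation}
where $\lambda_0>0$, $\lambda_1,\lambda_2\ge0$, and $\|\beta\|_0$ is the number of nonzeros in $\beta$. Hazimeh and Mazumder~\cite{HM} attack this problem by cyclic coordinate descent (CD) with exact minimization in each coordinate. Their main guarantee~\cite[Theorem~2]{HM} is that the support stabilizes and the iterates converge to a coordinate-wise minimum.

The obstacle to proving this is that an exact update can add or remove a coefficient while changing $F$ by an arbitrarily small amount. Convergence of the objective values therefore does not prevent the support from oscillating. Our goal is to rule out such oscillation by a short argument.

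\textbf{Current Landscape and Related Work:} The classical theory of cyclic CD~\cite{Bertsekas,Tseng} does not cover Problem~\eqref{problem}. Existing analyses for thresholding-type updates fall into two groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Damped Updates}: A conservative step size forces every change of support to lower the objective by a fixed amount. This is used for random CD in~\cite{PN}, for cyclic CD in~\cite{DHM}, and for $L_q$ penalties in~\cite{ZPL}. The fixed decrease is lost under exact minimization, and damped methods can stop at points that are not coordinate-wise minima.

\item \textbf{Exact Updates}: The proof in~\cite{HM} rests on seven lemmas (Lemmas~5, 6 and 8--12 there). It selects a limit point of largest support, derives a formula for the extra coefficient when two limit supports differ in one index, splits into cases according to the orthogonality of columns, and compares the outcome with a lower bound on the decrease caused by a removal. This analysis is adapted to Bayesian networks in~\cite{XKST}. We know of no other proof of the theorem.
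\end{itemize}
We keep three ideas from~\cite{HM}: the bound on the support size, the use of spacer steps to attach one limit to each recurring support, and the appeal to the tie-breaking rule. The vanishing slope in our main step is equivalent to the column orthogonality that forms one of their cases. Our extension to arbitrary designs uses the error-bound technique of Luo and Tseng~\cite{LT}. No result from these papers is assumed in our proofs.

\textbf{Contributions:}
\begin{enumerate}[leftmargin=*]
\item We prove the convergence theorem of~\cite{HM} in full (Theorem~\ref{thm:main}) from two elementary lemmas. The extremal choice of a limit point, the coefficient formula, the case split and the removal estimate are all replaced by one observation about an affine function. No separate boundedness or compactness argument is needed.

\item We show that the conclusion holds for every design and every initialization (Theorem~\ref{thm:general}).

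\item We give an instance with five features on which CD without spacer steps changes its support at every update (Proposition~\ref{prop:example}).
\end{enumerate}

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, $e_i$ for the $i$th standard basis vector, $X_i$ for the $i$th column of $X$, and $\Supp(\beta)=\{i:\beta_i\ne0\}$. For $S\subseteq[p]$, let $V_S=\{\beta\in\R^p:\Supp(\beta)\subseteq S\}$. If $\Supp(\beta)=S$, then the restriction of $f$ to $V_S$ is differentiable at $\beta$. Its gradient $\nabla_Sf(\beta)$ has entries
\begin{equation}\label{gradient}
\nabla_if(\beta)=\langle X_i,X\beta-y\rangle+2\lambda_2\beta_i+\lambda_1\sign(\beta_i),\qquad i\in S.
\end{equation}
We set $c=1+2\lambda_2$ and $\theta=\sqrt{2\lambda_0/c}$.

All proofs are in the appendix. Sections~\ref{app:basic}--\ref{app:main} contain the entire proof of Theorem~\ref{thm:main}.

\section{Necessary Optimality Conditions}
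\begin{definition}[CW Minimum]
A vector $B\in\R^p$ is a coordinate-wise (CW) minimum of Problem~\eqref{problem} if $F$ cannot be decreased by changing a single entry of $B$.
\end{definition}

Fix all entries of $\beta$ except the $i$th, and let $\widetilde\beta_i=\langle y-\sum_{j\ne i}X_j\beta_j,X_i\rangle$. As a function of the $i$th entry $t$, $f$ equals $\frac c2t^2-\widetilde\beta_it+\lambda_1|t|$ plus a constant. It is minimized at
\[
s_i(\beta)=\sign(\widetilde\beta_i)\max\{|\widetilde\beta_i|-\lambda_1,0\}/c,
\]
where its value is $c\,s_i(\beta)^2/2$ below its value at $t=0$. This gain covers the cost $\lambda_0$ of a nonzero exactly when $|s_i(\beta)|\ge\theta$. Hence the thresholding operator of~\cite{HM},
\[
T_i(\beta)=\begin{cases}s_i(\beta)&\text{if }|s_i(\beta)|\ge\theta,\\ 0&\text{otherwise,}\end{cases}
\]
has the following properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
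\item $T_i(\beta)$ minimizes $F$ along coordinate $i$.
\item If $T_i(\beta)\ne0$, then it minimizes $f$ along coordinate $i$, and $|T_i(\beta)|\ge\theta$.
\item If $T_i(\beta)=0$, then every nonzero value of coordinate $i$ gives a \emph{strictly} larger value of $F$.
\end{enumerate}

\section{Algorithms}
\subsection{Cyclic Coordinate Descent}
We restate the algorithm of~\cite{HM}.

\begin{quote}
\textbf{Algorithm 1: Coordinate Descent with Spacer Steps.}

Take $\beta=\beta^0$ and a positive integer $C$, and set $\mathrm{Count}[S]=0$ for all $S\subseteq[p]$. For $i=1,\dots,p,1,\dots,p,\dots$ do the following.
\begin{enumerate}[leftmargin=*]
\item \emph{Non-spacer step.} Set $\beta_i\gets T_i(\beta)$. Let $S$ be the resulting support, and add one to $\mathrm{Count}[S]$.
\item \emph{Spacer step}, performed only if $\mathrm{Count}[S]=Cp$. For each $j\in S$ in turn, set $\beta_j\gets s_j(\beta)$. Then reset $\mathrm{Count}[S]$ to zero.
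\end{enumerate}
\end{quote}

Let $\beta^k$ be the vector after $k$ steps, where a whole spacer step counts as one, and let $S_k=\Supp(\beta^k)$. We use only two features of the schedule.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Any $2p$ consecutive steps include a non-spacer update of every coordinate, because spacer steps are never consecutive.
\item If infinitely many non-spacer steps produce the support $S$, then infinitely many spacer steps start from $S$.
\end{enumerate}

\subsubsection{Convergence Analysis}
Call a support $S$ \emph{recurrent} if $S_k=S$ for infinitely many $k$. The first lemma needs no assumptions.

\begin{lemma}\label{lem:basic}
The iterates of Algorithm~1 satisfy the following.
\begin{enumerate}
\item $F(\beta^k)\downarrow F^*$ for some $F^*\ge0$.
\item For all large $k$, every nonzero entry of $\beta^k$ has magnitude at least $\theta/2$. Only finitely many spacer steps change the support.
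\item If $S$ is recurrent, then $\nabla_Sf(\beta^k)\to0$ along some subsequence of iterates with support $S$.
\end{enumerate}
\end{lemma}

When $\lambda_2=0$, \cite{HM} imposes two conditions.

\begin{assumption}\label{as:rank}
Any $\min\{n,p\}$ columns of $X$ are linearly independent.
\end{assumption}

\begin{assumption}\label{as:init}
If $p>n$, then $F(\beta^0)\le\min f+\lambda_0n$.
\end{assumption}

Assumption~\ref{as:init} merges the two cases listed in~\cite{HM}. For $\lambda_1>0$, $\min f$ is the optimal Lasso value. For $\lambda_1=0$ and $p>n$, it is zero by Assumption~\ref{as:rank}.

\begin{lemma}\label{lem:limit}
Suppose that $\lambda_2>0$ or that Assumptions~\ref{as:rank} and~\ref{as:init} hold. If $S$ is recurrent, then $f$ has a unique minimizer $b^S$ on $V_S$, and the iterates with support $S$ converge to $b^S$. Moreover, $\Supp(b^S)=S$ and $F(b^S)=F^*$.
\end{lemma}

We can now state the main theorem, which is Theorem~2 of~\cite{HM}.

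\begin{theorem}\label{thm:main}
Suppose that $\lambda_2>0$ or that Assumptions~\ref{as:rank} and~\ref{as:init} hold. Then:
\begin{enumerate}
\item There is a set $S$ such that $\Supp(\beta^k)=S$ for all large $k$.
\item The iterates $\beta^k$ converge to a CW minimum $B$, and $\Supp(B)=S$.
\end{enumerate}
\end{theorem}

The idea is as follows. If coordinate $j$ is removed infinitely often, Lemma~\ref{lem:limit} yields two limits that differ only by a multiple $te_j$. The effect on $f$ of adding $te_j$ is an affine function of the remaining coordinates. Optimality of both limits makes this function constant, and their common objective value makes the constant $-\lambda_0$. The removals are then exact ties, contrary to~(T3).

\subsection{Role of the Assumptions and the Spacer Steps}
The results of this section are not needed for Theorem~\ref{thm:main}. Assumptions~\ref{as:rank} and~\ref{as:init} serve only to make $f$ strongly convex on each recurrent support, and an error bound can take the place of strong convexity.

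\begin{theorem}\label{thm:general}
Both conclusions of Theorem~\ref{thm:main} hold for all $\lambda_1,\lambda_2\ge0$, every $X$ with unit-norm columns, and every $\beta^0$. Moreover, $\|\beta^k-B\|=O(\rho^k)$ for some $\rho\in(0,1)$.
\end{theorem}

Spacer steps are introduced in~\cite{HM} as a device for the proof. The next result shows that the theorem is false without them.

\begin{proposition}\label{prop:example}
There is an instance with $n=p=5$, satisfying Assumptions~\ref{as:rank} and~\ref{as:init}, on which Algorithm~1 with its spacer steps omitted changes the support at every step and does not converge.
\end{proposition}

\section{Conclusion}
The convergence of exact CD for Problem~\eqref{problem} comes down to two facts. Spacer steps make the iterates asymptotically optimal on every recurrent support. Optimality on two supports that differ in one index then turns a recurring removal into an exact tie. The second fact relies on the loss being quadratic, and we leave exact updates for other losses open.

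\begin{thebibliography}{9}\small
\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Nonlinear Programming}. Athena Scientific, third edition, 2016.

\bibitem{DHM} A.~Dedieu, H.~Hazimeh, and R.~Mazumder. Learning sparse classifiers: Continuous and mixed integer optimization perspectives. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2001.06471.

\bibitem{HM} H.~Hazimeh and R.~Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. \emph{Operations Research}, 68(5):1517--1537, 2020. Numbering follows the version of arXiv:1803.01454 dated July 2019.

\bibitem{LT} Z.-Q. Luo and P.~Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{Journal of Optimization Theory and Applications}, 72(1):7--35, 1992.

\bibitem{PN} A.~Patrascu and I.~Necoara. Iteration complexity analysis of random coordinate descent methods for $\ell_0$ regularized convex problems. arXiv:1403.6622, 2014.

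\bibitem{Tseng} P.~Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{Journal of Optimization Theory and Applications}, 109(3):475--494, 2001.

\bibitem{XKST} T.~Xu, S.~K\"u\c{c}\"ukyavuz, A.~Shojaie, and A.~Taeb. An asymptotically optimal coordinate descent algorithm for learning Bayesian networks from Gaussian models. arXiv:2408.11977, 2024.

\bibitem{ZPL} J.~Zeng, Z.~Peng, and S.~Lin. A Gauss--Seidel iterative thresholding algorithm for $l_q$ regularized least squares regression. arXiv:1507.03173, 2015.
\end{thebibliography}

\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
\textbf{Part 1.} Non-spacer steps do not increase $F$, by (T1). Along each coordinate, $f$ is strongly convex with modulus $c\ge1$, so moving to the minimizer lowers $f$ by at least half the squared move. A spacer step moves each coordinate at most once and creates no nonzeros. It therefore satisfies
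\begin{equation}\label{descent}
F(\beta^k)-F(\beta^{k+1})\ge\tfrac12\|\beta^{k+1}-\beta^k\|^2.
\end{equation}
Since $F\ge0$, Part~1 follows, and \eqref{descent} shows that the lengths of the spacer steps tend to zero.

\textbf{Part 2.} Let $k$ be large and $i\in S_k$. By (S1), the latest non-spacer update of coordinate $i$ lies within the last $2p$ steps. Spacer steps create no nonzeros, so that update returned a nonzero value, of magnitude at least $\theta$ by (T2). Since then, the entry has been moved only by fewer than $2p$ spacer steps, each shorter than $\theta/(4p)$. Thus $|\beta^k_i|\ge\theta/2$. A spacer step this short cannot take such an entry to zero, so it preserves the support.

\textbf{Part 3.} By Part~2 and (S2), infinitely many spacer steps $\beta^{k-1}\to\beta^k$ start and end with support $S$. Within such a step, $\nabla_if$ is zero just after coordinate $i\in S$ is updated. By~\eqref{gradient} and $|\langle X_i,X_j\rangle|\le1$, the remaining updates change it by at most $\|\beta^k-\beta^{k-1}\|_1$, which tends to zero.
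\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
The function $f$ is strongly convex on $V_S$. This is clear if $\lambda_2>0$. Otherwise it follows from Assumption~\ref{as:rank}, because $|S|\le n$: when $p>n$, Assumption~\ref{as:init} gives $\lambda_0|S_k|=F(\beta^k)-f(\beta^k)\le F(\beta^0)-\min f\le\lambda_0n$ for all $k$.

Hence $b^S$ exists and is unique, and there is a $\mu>0$ such that, whenever $S_k=S$,
\begin{equation}\label{strong}
\tfrac\mu2\|\beta^k-b^S\|^2\le f(\beta^k)-f(b^S)\le\|\nabla_Sf(\beta^k)\|\,\|\beta^k-b^S\|.
\end{equation}
So the subsequence in Part~3 of Lemma~\ref{lem:basic} converges to $b^S$. Part~2 of that lemma gives $\Supp(b^S)=S$, and then continuity of $f$ gives $F(b^S)=F^*$. The middle term of~\eqref{strong} therefore equals $F(\beta^k)-F^*$, which tends to zero along \emph{all} iterates with support $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
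\begin{proof}
\textbf{Part 1.} It suffices to show that only finitely many steps remove an index, since afterwards the support can only grow. Suppose otherwise. By Lemma~\ref{lem:basic}, there are a set $R$ and an index $j\notin R$ such that infinitely many non-spacer steps take the support $S=R\cup\{j\}$ to $R$. These steps change only coordinate $j$, so Lemma~\ref{lem:limit} gives
\[
b^S=b^R+te_j\ \text{ for some }t\ne0,\qquad F(b^S)=F(b^R).
\]
For $u\in V_R$, consider
\begin{equation}\label{affine}
\Delta(u):=f(u+te_j)-f(u)=t\langle X_j,Xu-y\rangle+\tfrac c2t^2+\lambda_1|t|.
\end{equation}
Both $u\mapsto f(u+te_j)$ and $u\mapsto f(u)$ are minimized over $V_R$ at $b^R$. Both are differentiable there, as $\Supp(b^R)=R$. So $\Delta$ is an affine function on $V_R$ with a stationary point, and it is constant. Its value is $f(b^S)-f(b^R)=-\lambda_0$. In other words,
\[
F(u+te_j)=F(u)\qquad\text{for every }u\in V_R.
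\]
Taking $u$ to be the output of one of the steps that removed $j$ contradicts (T3).

\textbf{Part 2.} Let $S$ be the final support. By Lemma~\ref{lem:limit}, $\beta^k\to B:=b^S$ and $\Supp(B)=S$. Fix $i\in[p]$ and $t\in\R$, and let $\alpha^k$ be $\beta^k$ with its $i$th entry replaced by $t$. By (T1), $F(\beta^k)\le F(\alpha^k)$ after every non-spacer update of coordinate $i$. For large $k$, the vectors $\beta^k$ and $\alpha^k$ have the same supports as their respective limits. Since $f$ is continuous, the inequality passes to the limit, and $B$ is a CW minimum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Write $m(S)=\inf_{V_S}f$, $g^k=\nabla_{S_k}f(\beta^k)$ and $E_k=F(\beta^k)-F^*$.

\textbf{An error bound.} There is a constant $K$ such that
\begin{equation}\label{errorbound}
f(\beta^k)-m(S_k)\le K\|g^k\|^2\qquad\text{for all }k.
\end{equation}
It suffices to prove this for the iterates with a fixed sign vector $\sigma\in\{-1,0,1\}^p$, whose support we call $S$. Let $q$ be the convex quadratic on $V_S$ obtained from $f$ by replacing $\|\beta\|_1$ with $\langle\sigma,\beta\rangle$. Then $q\le f$ on $V_S$, with equality near each of these iterates. If $\nabla q$ has a zero, then diagonalizing the Hessian gives $q-\min q\le K\|\nabla q\|^2$ for some $K$, and $\min q\le m(S)$. If not, the range of $\nabla q$ is an affine subspace that misses the origin. Then $\|\nabla q\|\ge\delta$ for some $\delta>0$, and $K=F(\beta^0)/\delta^2$ works.

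\textbf{The gradients vanish.} By~\eqref{errorbound} and Part~3 of Lemma~\ref{lem:basic}, every recurrent $S$ satisfies $m(S)+\lambda_0|S|=F^*$. For large $k$ the support $S_k$ is recurrent, so $f(\beta^k)-m(S_k)=E_k$. For $i\in S_k$ and $0<h<\theta/2$, Part~2 of Lemma~\ref{lem:basic} then gives
\[
-E_k\le f(\beta^k\pm he_i)-f(\beta^k)=\pm hg_i^k+\tfrac c2h^2.
\]
Thus $|g^k_i|\le E_k/h+ch/2$. Letting $k\to\infty$ and then $h\to0$ shows that $\|g^k\|\to0$.

\textbf{The support stabilizes.} As before, suppose that infinitely many non-spacer steps take $S=R\cup\{j\}$ to $R$. At these steps, $g_i^k-g_i^{k+1}=\beta_j^k\langle X_i,X_j\rangle$ for $i\in R$, and eventually $|\beta_j^k|\ge\theta/2$. Hence $\langle X_i,X_j\rangle=0$ for all $i\in R$. By~\eqref{affine}, $f(u+te_j)=f(u)+\psi(t)$ for all $u\in V_R$ and $t\in\R$, where $\psi(t)=\frac c2t^2-t\langle X_j,y\rangle+\lambda_1|t|$. So $\min\psi=m(S)-m(R)=-\lambda_0$. The minimizer $t$ of $\psi$ is nonzero and satisfies $F(u+te_j)=F(u)$ on $V_R$, contradicting (T3).

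\textbf{The iterates converge.} Once the support has settled at $S$, (T2) shows that \eqref{descent} holds for non-spacer steps as well. The step lengths therefore tend to zero, and by Part~2 of Lemma~\ref{lem:basic} the signs are eventually constant. From then on, $g^k$ is a fixed affine function of $\beta^k$. By (S1) and (T2), each of its entries is zero at one of the next $2p$ iterates. Hence, for some constant $K'$ and all large $k$,
\[
E_k\le K\|g^k\|^2\le K'\sum_{l=k}^{k+2p-1}\|\beta^{l+1}-\beta^l\|^2\le2K'(E_k-E_{k+2p}).
\]
So $E_k$ decays geometrically, and so does $\|\beta^{k+1}-\beta^k\|\le\sqrt{2E_k}$. The iterates thus converge at a geometric rate to some $B$, and $\Supp(B)=S$ by Lemma~\ref{lem:basic}. The limiting argument in Part~2 of Section~\ref{app:main} shows that $B$ is a CW minimum.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Take $\lambda_0=\frac12$ and $\lambda_1=\lambda_2=0$, so that $\theta=1$. Let $A$ be the $5\times5$ circulant matrix with first row $(1,-\frac18,\frac14,\frac14,-\frac18)$. It is symmetric and strictly diagonally dominant, hence positive definite. Put $X=A^{1/2}$, and choose $y$ so that $\langle X_i,y\rangle=\frac98$ for all $i$. The columns of $X$ have unit norm and are independent, and Assumption~\ref{as:init} is vacuous.

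Let $x_k$ be the value written by the $k$th update, and start from $\beta^0=(x_{-4},\dots,x_0)=(17,0,5,0,2)$. Then $x_k=z_k$ if $|z_k|\ge1$ and $x_k=0$ otherwise, where
\[
z_k=\tfrac98+\tfrac18(x_{k-1}+x_{k-4})-\tfrac14(x_{k-2}+x_{k-3}).
\]
We claim that $x_{2r}=1+4^{-r}$ and $x_{2r+1}=0$. This holds for the initial values. Inductively,
\begin{align*}
z_{2r+1}&=\tfrac98+\tfrac18(1+4^{-r})-\tfrac14(1+4^{1-r})=1-\tfrac78\cdot4^{-r}\in(0,1)&&(r\ge0),\\
z_{2r}&=\tfrac98+\tfrac18(1+4^{2-r})-\tfrac14(1+4^{1-r})=1+4^{-r}>1&&(r\ge1).
\end{align*}
The $k$th update overwrites $x_{k-5}$, whose index has the opposite parity. Every update therefore switches its coordinate between zero and a value larger than one.
\end{proof}

\end{document}
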